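\documentclass[preprint,showkeys,amsmath,amssymb]{revtex4}
\usepackage{bm}

\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vrc}{\mathrm{Var}}
\newcommand{\cvc}{\mathrm{Cov}}
\newcommand{\bfs}{{\bf s}}
\newcommand{\bft}{{\bf t}}
\newcommand{\bfu}{{\bf u}}
\newcommand{\bfv}{{\bf v}}
\newcommand{\bfz}{{\bf z}}
\newcommand{\bfU}{{\bf U}}
\newcommand{\est}{\overline{\varphi}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{A Short Proof of the Bias and Variance Formulas for Kernel
Estimators of Spatial Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper concerns the kernel estimators of the generalized gradient
and curvature that Elogne and Hristopulos introduced for fitting
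Spartan random fields to scattered data. Their main result, stated as
six theorems, gives the asymptotic bias and variance of both
estimators for differentiable and non-differentiable fields. A single
elementary argument is presented that covers all the cases. It
combines an exact identity for ratios, one second-moment estimate and
Taylor's formula. No almost sure limit theorem is needed, and the
field need not be Gaussian. For differentiable fields, a remainder
term in the original bias formulas is shown to be absent. Some
misprinted coefficients are corrected, and two points left open in the
original formulation are made precise, with examples showing that this
is necessary.
\end{abstract}

\keywords{semivariogram, kernel average, ratio estimator, irregular sampling}

\maketitle

\section{Introduction}

Mapping a pollutant concentration or an ore grade from scattered
measurements requires a model of spatial dependence. In the Spartan
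random field framework \cite{dth03}, the model is fitted by matching
three statistics of the data to their expectations: the variance, a
squared ``gradient'' and a squared ``curvature''. For irregular
sampling networks, Elogne and Hristopulos \cite{eh06} estimate the
last two by kernel averages of squared increments. Their main result
(Theorems 1--6 of \cite{eh06}) determines the bias of these estimators
and the rate at which their variance decays.

Kernel estimators of the covariance were studied by Hall, Fisher and
Hoffmann \cite{hall1} and by Hall and Patil \cite{hall2}, and those of
the isotropic semivariogram by Garc\'{\i}a-Soid\'an {\it et al.}
\cite{garcia}. Shen {\it et al.} \cite{shen} analyze a kernel average
of squared differences in regression with independent errors, using
exponential inequalities for $U$-statistics. For the gradient and
curvature estimators, the only proof known to us is the one in
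\cite{eh06}, to which the sequel \cite{he06} refers. It starts from an
almost sure law for kernel sums, for which it appeals to the arguments
of \cite{hall1}. It then treats four means in turn, and evaluates
three multiple integrals in polar coordinates for the variance of the
gradient. The calculation for the variance of the curvature is omitted
because of its length.

The contributions of the present paper are as follows. (1) All six
theorems are derived from one estimate for kernel averages, which is
proved in full. The random denominator is removed by an identity, so
no almost sure law is required, and only one integral is evaluated.
(2) The variance of the curvature estimator, including the effect of
its random coefficients, is obtained in a few lines. (3) In the
differentiable case the remainder $O(h^3/L)$ of \cite{eh06} is
eliminated, where $h$ is the bandwidth and $L$ the size of the domain.
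(4) No smoothness is required of the joint densities of several lags,
and uniform sampling is allowed.

The tools are classical, and we prove what we use. The ratio identity
underlies the bias formula of Hartley and Ross \cite{hartley}. Similar
decompositions are used for moments of ratios by Doukhan and Lang
\cite{doukhan}, who extend ideas of Collomb. Sorting covariances by
shared indices goes back to Hoeffding \cite{hoeffding}.
Lemma~\ref{lem:subst} is a version of Cram\'er's theorem on functions
of sample moments \cite[Sec.~27.7]{cramer}. The curvature coefficients
are handled through a reproducing property, as is customary for local
polynomial estimators \cite[Prop.~1.12]{tsybakov}.

Section~\ref{sec:def} recalls the estimators. Section~\ref{sec:asympt}
contains the theorems and their complete proofs.
Section~\ref{sec:compare}, on which the proofs do not depend, compares
the hypotheses and formulas with those printed in \cite{eh06} and
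accounts for each difference.

\section{Review of the Gradient and Curvature Constraints}
\label{sec:def}

\subsection{Stochastic Constraints}

Let $X$ be a measurable, weakly stationary random field on $\R^d$ with
isotropic semivariogram $F$. Thus,
$$Y(\bfs,\bft):=\tfrac12\left[X(\bfs)-X(\bft)\right]^2,\qquad
\E[Y(\bfs,\bft)]=F(\|\bfs-\bft\|).$$
We treat the gradient ($\ell=1$) and the curvature ($\ell=2$)
together, and show the index $\ell$ only when needed. The index $r$
always ranges over $\{1,\sqrt2,2\}$.

\begin{defi}
The stochastic constraint at step $a$ is
$\phi(a)=\sum_r\beta_rF(ra)$, where
$$(\beta_1,\beta_{\sqrt2},\beta_2)=
\begin{cases}
(2d,\;0,\;0), & \ell=1,\\
(8d^2,\;-4d(d-1),\;-2d), & \ell=2.
\end{cases}$$
\end{defi}

Let $\kappa_k:=\sum_r\beta_rr^k$. For the gradient, $\kappa_k=2d$ for
all $k$. For the curvature,
$$\kappa_1=4d\big[(2-\sqrt2)d+\sqrt2-1\big]>0,\quad \kappa_2=0,\quad
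\kappa_4=-8d(d+2),\quad \kappa_6=-24d(d+4).$$

\subsection{Sample Constraints}

The kernel $K\ge0$ is bounded, vanishes outside $[0,R]$ and has a
positive integral. We set
$$B_k:=\frac{\int_{\R^d}d\bfu\,K(\|\bfu\|)\,\|\bfu\|^k}
{\int_{\R^d}d\bfu\,K(\|\bfu\|)},\qquad b:=B_{2\ell}^{1/(2\ell)}.$$
For sampling locations $\bfs_1,\ldots,\bfs_n$, let
$s_{i,j}=\|\bfs_i-\bfs_j\|$ and $Y_{i,j}=Y(\bfs_i,\bfs_j)$. The
\textit{kernel average} of an array $Z_{i,j}$ at bandwidth $h$ is
$$\av{Z}_h:=\frac{\sum_{i\ne j}K(s_{i,j}/h)\,Z_{i,j}}
{\sum_{i\ne j}K(s_{i,j}/h)},\qquad 0/0:=0 .$$

\begin{defi}\label{def:sample}
The sample constraint $\est$ and its step $a$ are
$$\est=\sum_r\alpha_r\av{Y}_{rh},\qquad a^{2\ell}=\av{s^{2\ell}}_h .$$
For the gradient, $\alpha_r=\beta_r$. For the curvature,
$\alpha_2=\beta_2$, while $\alpha_1$ and $\alpha_{\sqrt2}$ solve the
linear system
\begin{equation}\label{eq:exact}
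\sum_r\alpha_r\av{s^k}_{rh}=\kappa_k\,a^k,\qquad k\in\{2,2\ell\}.
\end{equation}
\end{defi}

Equation~(\ref{eq:exact}) also holds for the gradient, by the
definition of $a$. These are the estimators of \cite{eh06}: solving
(\ref{eq:exact}) by elimination of $\alpha_1$ gives
$\alpha_1=8d^2\mu_1$ and $\alpha_{\sqrt2}=-4d(d-1)\mu_2$, where
$\mu_1,\mu_2$ are the coefficients in Eqs.~(27)--(28) of that paper.

A convention is needed for networks on which the definition breaks
down. Fix any constant $\Lambda>\max\{8d^2,1/b\}$. A network is called
\textit{degenerate} if no pair has positive weight at bandwidth $h$.
For the curvature only, it is also called degenerate if
(\ref{eq:exact}) is singular, if some $|\alpha_r|>\Lambda$, or if
$a<h/\Lambda$. On degenerate networks we set $a$, all the $\alpha_r$,
and the relative error $[\est-\phi(a)]/\phi(a)$ equal to zero. Then
(\ref{eq:exact}) and the bounds $|\alpha_r|\le\Lambda$, $a\le Rh$ hold
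on every network. Without some such convention the curvature estimator
need not have an expectation (Section~\ref{ssec:degenerate}).

\section{Asymptotic Properties of the Estimators}
\label{sec:asympt}

\subsection{Formalism}

\begin{enumerate}
\item The locations are $\bfs_i=L\bfU_i$, and
$\bfU=(\bfU_1,\ldots,\bfU_n)$. As in the proofs of \cite{eh06}, $L$
and $h$ are treated as deterministic functions of $n$. Estimates refer
to large $n$, and $C$ denotes constants independent of $n$ and of the
network.

\item We use the parameters
$$p:=h/L,\qquad N:=n^2p^d,\qquad \eta:=N^{-1}+n^{-1},\qquad
\rho:=p+\eta .$$
The expected number of pairs within the range of the kernel is of
order $N$.

\item In \cite{eh06}, $L^d\propto n^\delta$ and $h\propto n^{-\gamma}$,
where $0<\delta<1$, and the bandwidth rule is stated to give
$0<d\gamma\le1-\delta$. We call this the \textit{standard regime}. In
it $np^d$ is bounded below, so that $\eta=O(1/n)=O(p^d)$ and
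$\rho=O(p)$.

\item For a random variable $V$ and a number $v$, which may both
depend on $n$, the notation $V\simeq v$ means that
$$|V|\le C,\qquad \E[V]=v+O(\rho),\qquad \vrc[V]=O(\eta).$$
\end{enumerate}

\subsection{Conditions}

The means require only the first two of the following conditions.

\begin{enumerate}
\item \label{H:loc} The $\bfU_i$ are independent of each other and of
$X$, with a common bounded density $g$ on $[0,1]^d$. The density
$f(\bfv)=\int d\bfu\,g(\bfu)g(\bfu+\bfv)$ of $\bfU_1-\bfU_2$ satisfies
$f(\bfv)=f({\bf 0})+O(\|\bfv\|)$. Note that $f({\bf 0})=\int g^2>0$.

\item \label{H:band} As $n\to\infty$, $h\to0$, $L\to\infty$ and
$L^d=O(n)$.

\item \label{H:mom} For some $c>0$,
$\E[Y(\bfs,\bft)^2]\le C\|\bfs-\bft\|^{2c}$ at small lags.

\item \label{H:int} For all $\bfs$ and all $\|\bfv\|,\|\bfv'\|\le2Rh$,
$$\int_{\|\bfz\|\le\sqrt d\,L}d\bfz\,
\Big|\cvc\big[Y(\bfs,\bfs+\bfv),\,Y(\bfs+\bfz,\bfs+\bfz+\bfv')\big]\Big|
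\le Ch^{2c}.$$
\end{enumerate}

\begin{lem}\label{lem:av}
Under conditions (\ref{H:loc})--(\ref{H:band}), for every integer
$k\ge0$,
$$M_{k,r}:=\av{(s/h)^k}_{rh}\simeq r^kB_k .$$
Under conditions (\ref{H:loc})--(\ref{H:int}),
$$\E\big[\av{Y}_{rh}\big]=O(h^c),\qquad
\vrc\big[\av{Y}_{rh}\big]=O\big(h^{2c}(\eta+L^{-d})\big).$$
\end{lem}

{\bf Proof:} Put $W_{i,j}=K(s_{i,j}/(rh))$, and let $Z_{i,j}$ be
either (a) $(s_{i,j}/h)^k$ or (b) $Y_{i,j}/h^c$. In both cases
$Z_{i,j}\ge0$, and
\begin{equation}\label{eq:Z}
\E[Z_{i,j}^2\mid\bfU]\le C\quad\mbox{whenever } W_{i,j}>0 .
\end{equation}
The change of variables $\bfU_1-\bfU_2=rp\,\bfu$ gives
\begin{equation}\label{eq:first}
\E\big[W_{1,2}\,(s_{1,2}/h)^k\big]=(rp)^d\,r^k\,[f({\bf 0})+O(p)]
\int d\bfu\,K(\|\bfu\|)\,\|\bfu\|^k .
\end{equation}
In particular, $w:=n(n-1)\E[W_{1,2}]$ is of exact order $N$. Define
$$T:=\frac1w\sum_{i\ne j}W_{i,j}Z_{i,j},\qquad
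D:=\frac1w\sum_{i\ne j}W_{i,j}.$$
Then $\E[D]=1$, and in case (a) $\E[T]=r^kB_k+O(p)$ by
(\ref{eq:first}).

\vspace{4pt}
\textit{Variance of the sums.} We expand $\vrc[T]$ into covariances.
By (\ref{eq:Z}) and the Cauchy--Schwarz inequality, the covariance of
the terms $(i,j)$ and $(i',j')$ is at most $C\,\E[W_{i,j}W_{i',j'}]$.
Since $K$ and $g$ are bounded, this is $O(p^d)$ if the two pairs share
both indices, and $O(p^{2d})$ if they share one. Overlapping pairs
therefore contribute at most $C(n^2p^d+n^3p^{2d})/N^2=C\eta$.

For disjoint pairs, the conditional means of the two terms given
$\bfU$ are independent. Their covariance is thus
$\E\big[W_{1,2}W_{3,4}\,\cvc(Z_{1,2},Z_{3,4}\mid\bfU)\big]$, which is
zero in case (a). In case (b), fix $\bfs_1$. The vectors
$\bfv=\bfs_2-\bfs_1$, $\bfz=\bfs_3-\bfs_1$ and $\bfv'=\bfs_4-\bfs_3$
have joint density at most $CL^{-3d}$. Integrating over $\bfz$ by
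condition (\ref{H:int}), and then over $\|\bfv\|,\|\bfv'\|\le2Rh$,
bounds the covariance by $Ch^{2d}L^{-3d}=Cp^{2d}L^{-d}$. There are
fewer than $n^4$ such terms. Since $D$ is case (a) with $k=0$, we
obtain
\begin{equation}\label{eq:varT}
\vrc[D]\le C\eta,\qquad
\vrc[T]\le\begin{cases}C\eta&\mbox{in case (a)},\\
C(\eta+L^{-d})&\mbox{in case (b)}.\end{cases}
\end{equation}

\vspace{4pt}
\textit{Removal of the denominator.} The average $A:=\av{Z}_{rh}$
satisfies $DA=T$, even if $D=0$. Hence
\begin{equation}\label{eq:ratio}
A=T+(1-D)\,A .
\end{equation}
By (\ref{eq:Z}) and convexity, $\E[A^2\mid\bfU]\le C$, and so
$\E[A]=O(1)$. Because $D$ depends only on $\bfU$, the identity
(\ref{eq:ratio}) yields
$$\vrc[A]\le2\,\vrc[T]+2\,\E\big[(1-D)^2A^2\big]
\le2\,\vrc[T]+C\,\vrc[D].$$
With (\ref{eq:varT}), this proves both variance bounds. Finally, in
case (a) we have $0\le A\le(2R)^k$, and (\ref{eq:ratio}) gives
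$\E[A]-\E[T]=-\cvc[D,A]=O(\eta)$. \eop

\vspace{6pt}
The relation $\simeq$ is preserved by smooth substitutions.

\begin{lem}\label{lem:subst}
Let ${\bf V}\simeq\bfv$ componentwise, where $\bfv$ is a fixed vector,
and let $\mathcal B$ be a fixed closed ball centered at $\bfv$. Let
$H$ be a function, possibly depending on $n$, whose $C^2$ norm on
$\mathcal B$ is at most $C$. If $|V|\le C$, and $V=H({\bf V})$
whenever ${\bf V}\in\mathcal B$, then $V\simeq H(\bfv)$.
\end{lem}

{\bf Proof:} Let $2\epsilon$ be the radius of $\mathcal B$,
${\bf m}=\E[{\bf V}]$ and ${\bm\Delta}={\bf V}-{\bf m}$. For those $n$
with $\|{\bf m}-\bfv\|>\epsilon$, the parameter $\eta$ is bounded away
from zero, because $p\to0$, and the claim is trivial. For the other
$n$,
$$\big|V-H({\bf m})-\nabla H({\bf m})\cdot{\bm\Delta}\big|
\le C\|{\bm\Delta}\|^2 .$$
This follows from Taylor's formula if $\|{\bm\Delta}\|\le\epsilon$,
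and from the boundedness of the left side otherwise. Taking
expectations gives $\E[V]=H({\bf m})+O(\eta)=H(\bfv)+O(\rho)$. Since
${\bm\Delta}$ is bounded, we also have
$|V-H({\bf m})|\le C\|{\bm\Delta}\|$, and so $\vrc[V]=O(\eta)$. \eop

\subsection{Gradient and Curvature Estimation}

We first apply the two lemmas to the coefficients and the step, and
then deduce the mean and the variance of the estimators.

\begin{lem}\label{lem:coef}
Under conditions (\ref{H:loc})--(\ref{H:band}), the network is
degenerate with probability $O(\rho)$, and for every integer $k\ge1$,
$$\alpha_r\simeq\beta_r,\qquad
P_k:=\sum_r\alpha_rM_{k,r}\simeq\kappa_kB_k,\qquad
Q_k:=\kappa_k(a/h)^k\simeq\kappa_kb^k .$$
\end{lem}

{\bf Proof:} Let ${\bf M}$ be the vector of the $M_{j,r}$,
$1\le j\le\max\{k,4\}$, and let $\bfv$ be the vector of the $r^jB_j$.
We have $a/h=M_{2\ell,1}^{1/(2\ell)}$, which equals $b$ at
${\bf M}=\bfv$. For the curvature, (\ref{eq:exact}) reads
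$\sum_r\alpha_rM_{2,r}=0$ and $\sum_r\alpha_rM_{4,r}=\kappa_4M_{4,1}$.
At ${\bf M}=\bfv$ this system has determinant $2B_2B_4>0$ and solution
$\alpha_r=\beta_r$. Hence, for ${\bf M}$ in a small fixed ball
$\mathcal B$ around $\bfv$, the network is non-degenerate, and
$\alpha_r$, $P_k$, $Q_k$ are smooth functions of ${\bf M}$ with the
stated values at $\bfv$. They are bounded on all networks, so Lemmas
\ref{lem:av} and \ref{lem:subst} apply. For the indicator of
degeneracy, take $H=0$. \eop

\begin{theo}{\rm (Mean of the Sample Constraints.)}\label{th:mean}
Assume conditions (\ref{H:loc})--(\ref{H:band}), and let
$F(s)=\sum_{k=1}^m\tau_ks^k+o(s^m)$ as $s\downarrow0$. Then, with sums
over $1\le k\le m$,
\begin{align}
\E[\est]&=\sum_k\tau_kh^k\big[\kappa_kB_k+O(\rho)\big]+o(h^m),
\label{eq:mean}\\
\E[\est-\phi(a)]&=\sum_{k\ne2,\,2\ell}\tau_kh^k
\big[\kappa_k(B_k-b^k)+O(\rho)\big]+o(h^m).\label{eq:bias}
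\end{align}
If $\tau_1>0$, the mean relative error is
\begin{equation}\label{eq:rel}
\E\left[\frac{\est-\phi(a)}{\phi(a)}\right]
=\frac{\sum_k\kappa_k\tau_kB_k\,h^{k-1}}
{\sum_k\kappa_k\tau_kb^k\,h^{k-1}}-1+O(\rho)+o(h^{m-1}).
\end{equation}
\end{theo}

{\bf Proof:} We have $\E[\est\mid\bfU]=\sum_r\alpha_r\av{F(s)}_{rh}$.
Here, and in $\phi(a)$, the coefficients are bounded and every
argument of $F$ is at most $2Rh$. Therefore, uniformly over all
networks,
\begin{equation}\label{eq:cond}
\E[\est\mid\bfU]=\sum_k\tau_kh^kP_k+o(h^m),\qquad
\phi(a)=\sum_k\tau_kh^kQ_k+o(h^m).
\end{equation}
By (\ref{eq:exact}), $P_k=Q_k$ for $k=2$ and $k=2\ell$. Taking
expectations with Lemma~\ref{lem:coef} proves (\ref{eq:mean}) and
(\ref{eq:bias}).

\vspace{4pt}
\textit{Relative error.} For small $h$ we have
$\phi(a)\ge\kappa_1\tau_1a/2$ and
$$\E\big[|\est|\;\big|\;\bfU\big]\le2\tau_1\sum_r|\alpha_r|\av{s}_{rh}
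\le Ca .$$
The last step uses $\av{s}_h\le a$ for the gradient, and
$h\le\Lambda a$ for the curvature on non-degenerate networks. So the
relative error is integrable, and its conditional mean $V$ given
$\bfU$ is bounded. Take ${\bf M}$ and $\mathcal B$ as in the proof of
Lemma~\ref{lem:coef}, with $k=m$. On the event ${\bf M}\in\mathcal B$,
(\ref{eq:cond}) gives, uniformly,
$$V=\frac{\sum_k\tau_kh^{k-1}P_k}{\sum_k\tau_kh^{k-1}Q_k}-1+o(h^{m-1}).$$
The denominator is $\tau_1Q_1+O(h)$, which is bounded away from zero
on $\mathcal B$. The fraction is thus a function of ${\bf M}$ with
bounded $C^2$ norm. Subtracting the $o(h^{m-1})$ term on this event
and applying Lemma~\ref{lem:subst} proves (\ref{eq:rel}). \eop

\begin{theo}{\rm (Variance of the Sample Constraints.)}\label{th:var}
Under conditions (\ref{H:loc})--(\ref{H:int}), $\est-\phi(a)\to0$ in
mean square, and
\begin{equation}\label{eq:var}
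\vrc[\est]=O\big(h^{2c}\,(L^{-d}+N^{-1})\big).
\end{equation}
In particular, if $L^d\propto n^\delta$ and $h\propto n^{-\gamma}$,
with $0<\delta<1$ and any $\gamma>0$, then
\begin{equation}\label{eq:rate}
\vrc[\est]=O\big(n^{-2c\gamma-\epsilon}\big),\qquad
\epsilon=\min\{\delta,\;2-\delta-d\gamma\}.
\end{equation}
\end{theo}

{\bf Proof:} Let $A_r=\av{Y}_{rh}$, and write
$\alpha_rA_r=\alpha_r(A_r-\E[A_r])+\alpha_r\E[A_r]$. By Lemmas
\ref{lem:av} and \ref{lem:coef},
$$\vrc[\alpha_rA_r]\le2\Lambda^2\,\vrc[A_r]
+2\,(\E[A_r])^2\,\vrc[\alpha_r]\le Ch^{2c}(\eta+L^{-d}).$$
Since $\est$ is the sum of three such terms and $1/n=O(L^{-d})$, this
proves (\ref{eq:var}). Substituting $N\propto n^{2-\delta-d\gamma}$
gives (\ref{eq:rate}). Finally, condition (\ref{H:mom}) and convexity
give $\E[(\est-\phi(a))^2]=O(h^{2c})$. \eop

\subsection{Explicit Form of the Asymptotic Bias}
\label{ssec:explicit}

Equation~(\ref{eq:rate}) is Theorem 3 of \cite{eh06} for $\ell=1$ and
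Theorem 6 for $\ell=2$. The other four theorems are read off from
Theorem~\ref{th:mean}. We assume here that $N\to\infty$, so that
$\rho\to0$.

\vspace{4pt}
\textit{Differentiable case (Theorems 1 and 4 of \cite{eh06}).} If the
even extension of $F$ is $m$ times differentiable at zero, the odd
coefficients $\tau_k$ vanish. With $m=4$ and $m=6$ respectively, a
single term remains in (\ref{eq:bias}):
\begin{align}
\E[\est_1-\phi_1(a)]&=2d\,\tau_4h^4\,(B_4-B_2^2)+o(h^4),
\label{eq:d1}\\
\E[\est_2-\phi_2(a)]&=-24d(d+4)\,\tau_6h^6\,(B_6-B_4^{3/2})+o(h^6).
\label{eq:d2}
\end{align}
If only five derivatives exist, $\tau_6$ may be undefined, and $m=5$
gives a curvature bias $o(h^5)$. In each case the bias is
$o(h^{2\ell})$, which is negligible on the scale of the constraint.
The additional remainder $O(h^2p)$ of \cite{eh06}, which can exceed
the leading terms, does not appear.

\vspace{4pt}
\textit{Non-differentiable case (Theorems 2 and 5 of \cite{eh06}).}
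Here $\tau_1>0$ and $m=3$. Equations (\ref{eq:mean}) and
(\ref{eq:bias}) give
\begin{align}
\E[\est-\phi(B_1h)]&=\sum_{k=2,3}\kappa_k\tau_kh^k\,(B_k-B_1^k)
+O(h\rho)+o(h^3),\label{eq:c1}\\
\E[\est-\phi(a)]&=\sum_{k=1,3}\kappa_k\tau_kh^k\,(B_k-b^k)
+O(h\rho)+o(h^3).\label{eq:c2}
\end{align}
Let $t_k=\kappa_k\tau_k/(\kappa_1\tau_1)$. Since
$\kappa_2(B_2-b^2)=0$ for both estimators, (\ref{eq:rel}) becomes
\begin{equation}\label{eq:c3}
\E\left[\frac{\est-\phi(a)}{\phi(a)}\right]
=\frac{(B_1-b)+t_3h^2\,(B_3-b^3)}{b\,\big[1+t_2bh+t_3b^2h^2\big]}
+O(\rho)+o(h^2).
\end{equation}
The estimators are thus asymptotically unbiased at the step $B_1h$. At
the step $a$ their relative bias tends to $(B_1-b)/b$, which is
non-positive by Jensen's inequality.

\begin{rem}{\rm
The remainders in (\ref{eq:c1})--(\ref{eq:c3}) are those of
\cite{eh06} whenever $\rho=O(p)$. This holds throughout the standard
regime, and more generally if $n^2p^{d+1}$ is bounded below. One
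cannot replace $\rho$ by $p$ for arbitrary bandwidths: if $N\to0$,
then with probability tending to one no pair has positive weight, and
$\E[\est]=o(h)$.}
\end{rem}

\section{Comparison with the Original Formulation}
\label{sec:compare}

\subsection{The Conditions}

Condition (\ref{H:loc}) follows from conditions 1, 2 and 4 of
\cite{eh06}, where the independence of the field and the locations is
implicit. Unlike those conditions, it admits the uniform density, for
which $f$ is Lipschitz but not differentiable at zero. Condition
(\ref{H:band}) follows from their conditions 10 and 11. Their
condition 5, which identifies the moments of the data with those of
the model, is built into our notation. Their condition 3 is not
needed.

Their conditions 7 and 8 give
$\vrc[Y(\bfs,\bft)]\le C\|\bfs-\bft\|^{2c}$ at small lags, where $c$
is their exponent $c_1$. Our condition (\ref{H:mom}) also requires
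$F(s)=O(s^c)$. This is automatic for both classes of fields treated in
\cite{eh06}.

\begin{lem}
Let $\vrc[Y(\bfs,\bft)]\le C\|\bfs-\bft\|^{2c}$ at small lags. Then
$F(s)=O(s^c)$ in each of the following cases: (i) $d\ge2$; (ii)
$F(s)\sim\tau_1s$ with $\tau_1>0$; (iii) the even extension of $F$ is
four times differentiable near zero.
\end{lem}

{\bf Proof:} If $x+y+z=0$, then $(x^2+y^2+z^2)^2=2(x^4+y^4+z^4)$. This
is Heron's formula for a flat triangle. Apply it to the increments of
$X$ around three points at mutual distances $s_1,s_2,s_3\le2s$, and
take expectations:
$$\Big[\sum_iF(s_i)\Big]^2-2\sum_iF(s_i)^2=O(s^{2c}).$$
In case (i), an equilateral triangle gives $3F(s)^2=O(s^{2c})$. In
case (ii), the distances $s,s,2s$ make the left side asymptotic to
$4\tau_1^2s^2$. Hence $c\le1$, and the claim follows.

In case (iii), $F(s)=O(s^2)$, so only $d=1$, $c>2$ remains. The
mean-square derivative $X'$ has covariance $F''$. As $s\to0$,
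$2Y(u,u+s)/s^2$ tends to $X'(u)^2$ in $L^1$ and, by the variance
bound, to $2\tau_2$ in $L^2$. Thus $X'(u)=\pm\sqrt{2\tau_2}$ almost
surely. Since $\E[(X'(u+t)-X'(u))^2]=O(t^2)$, the probability that
$X'(u+t)\ne X'(u)$ is $O(t^2)$. Dividing a fixed interval into $j$
equal parts and letting $j\to\infty$ shows that this probability is
zero. So $F''$ is constant and, as $F$ is bounded, $F\equiv0$. \eop

\vspace{6pt}
Condition 9 of \cite{eh06} announces a bounded integral, but the
formula is missing from the text. In the proof of their Theorem 3, it
serves to integrate the covariance expansion of their condition 8,
remainder included, over the separation of two pairs. Condition
(\ref{H:int}) states this integrated bound.

Control of the leading term alone would not suffice. Take $d=1$ and
$X(s)=\xi_1\cos s+\xi_2\sin s$, with independent standard normal
$\xi_1,\xi_2$. All covariances of squared increments at lags $O(h)$
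are $O(h^4)$. Their condition 8 therefore holds with $c_1=1$ and
leading coefficients $g_1=g_2=g_3=0$. However, $\est_1$ is the product
of the exponential variable $\xi_1^2+\xi_2^2$ and an independent
factor, so $\vrc[\est_1]\ge(\E[\est_1])^2$. For $\delta=1/2$ and
$\gamma=1/8$, this lower bound is of order $h^4\propto n^{-1/2}$ by
(\ref{eq:mean}), whereas (\ref{eq:rate}) would give $O(n^{-3/4})$.

\begin{rem}{\rm
For a Gaussian field with covariance $G$, $\E[Y^2]=3F^2$, and the
covariance in condition (\ref{H:int}) equals
$$\tfrac12\big[G(\bfz+\bfv'-\bfv)-G(\bfz+\bfv')-G(\bfz-\bfv)
+G(\bfz)\big]^2 .$$
The $L^2(d\bfz)$ norm of the bracket is $O(h)$ if the first weak
derivatives of $G$ are square integrable, and $O(h^2)$ if the second
ones are. Conditions (\ref{H:mom})--(\ref{H:int}) thus hold with $c=1$
for the exponential and spherical models, and with $c=2$ for the
Gaussian and band-limited Spartan models.}
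\end{rem}

\subsection{Degenerate Networks}
\label{ssec:degenerate}

Degenerate networks are not discussed in \cite{eh06}. For the
gradient, our convention only assigns a value to $0/0$. For the
curvature, nearly singular systems must also be excluded. To see this,
take the triangular kernel, and suppose that the only pairs within
distance $2Rh$ are two disjoint pairs with distinct lags $s,t<Rh$. Let
$Y,Y'$ be their half squared increments. The system (\ref{eq:exact})
is then non-singular, and it forces
$$\est_2=\kappa_4\,a^4\;\frac{Y/s^2-Y'/t^2}{s^2-t^2}.$$
For a Gaussian field with a spectral density, the mean absolute value
of the numerator is continuous in the locations and positive at $s=t$.
The singularity is therefore not integrable. If $g$ is bounded below
on a ball and $np^d$ is a small constant, there is room to keep all
the other points apart, and so $\E[|\est_2|]=\infty$ for the
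unmodified estimator.

By Lemma~\ref{lem:coef}, the convention changes the estimator only on
an event of probability $O(\rho)$. The choice of $\Lambda$ affects
only the remainders.

\subsection{The Coefficients}

For the curvature, (\ref{eq:d2}), (\ref{eq:c1}) and (\ref{eq:c2}) have
the coefficients printed in \cite{eh06}, where $\kappa_1$ and
$\kappa_3$ are denoted by $c_d^{(4)}$ and $c_d^{(5)}$. There are three
differences elsewhere. (1) The gradient biases are printed with the
prefactor $d$, whereas the definition $\phi_1=2dF$ requires $2d$. (2)
Their Theorem 1 displays $\tau_2$ in place of the coefficient $\tau_4$
that appears in its proof and in (\ref{eq:d1}). (3) The printed
relative errors omit the square bracket in (\ref{eq:c3}) and, for the
curvature, the factor $\kappa_3/\kappa_1$ in $t_3$. None of these
corrections changes the limiting relative bias $(B_1-b)/b$.

\end{document}
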